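\documentclass[pre,twocolumn,amsfonts,amsmath]{revtex4}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\btr}{\operatorname{btr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Gaussian model of non-Hermitian Euclidean random matrices without diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the equations of Goetschy and Skipetrov for the resolvent, the eigenvector correlator, and the spectral borderline of an $N\times N$ non-Hermitian Euclidean random matrix. As in the original derivation, the matrix is modeled by $HTH^\dagger$ with Gaussian $H$, and the limits defining the resolvent are supposed to exist. The matrix $T$ is arbitrary, provided that $\Tr T/N$ and $\Tr TT^\dagger/N$ are bounded; the borderline equations also need the operator that appears in them to be bounded. One integration by parts and a variance estimate replace the summation of planar diagrams. We also prove that the mean eigenvalue density of the model converges to the predicted one.
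\end{abstract}

\maketitle

\section{Introduction}

Many models of disordered systems lead to matrices $A_{ij}=f(\mathbf r_i,\mathbf r_j)$, where $f$ is a fixed function and $\mathbf r_1,\ldots,\mathbf r_N$ are random points. These Euclidean random matrices (ERMs) \cite{mpz} are non-Hermitian when the system is open. The standard example is the Green's matrix of a cloud of point scatterers, whose complex eigenvalues give the frequencies and decay rates of collective modes \cite{review}.

Goetschy and Skipetrov \cite{gs} wrote an ERM as $A=HTH^\dagger$, with $T$ deterministic, and modeled $H$ by a Gaussian matrix. They obtained two equations for the resolvent and the eigenvector correlator, and two more for the borderline of the spectrum. Their derivation, like later ones for this and related ensembles \cite{review,nt,shrink}, expands the resolvent in a series, selects the planar diagrams, and resums them through auxiliary self-energies. Rigorous methods are available when the size of $T$ is proportional to $N$ and its norm is bounded. One can combine asymptotic freeness with free cumulants and the operator-valued $R$ transform \cite{ns,sv}. One can also integrate by parts \cite{kkp,ps}. The work closest to ours is that of Bose and Hachem \cite{bh}, who did so for the cyclic shift $T$, using its symmetry to handle the auxiliary averages that arise. They also proved convergence of the eigenvalue distribution in that case, even for non-Gaussian $H$. Such convergence is now known for fixed polynomials in independent random matrices as well \cite{collins,han}.

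Here we prove the four equations of Ref.~\cite{gs} for the Gaussian model, with $T$ subject only to bounds on $\Tr T/N$ and $\Tr TT^\dagger/N$. We keep two premises of that work: the limiting resolvent exists, and the operator in the borderline equations is well defined, which we take to mean bounded uniformly in $N$. The idea is to insert the expected self-energy operator between $H$ and $H^\dagger$ \emph{before} integrating by parts. The desired equation then appears at once, with a single remainder proportional to the fluctuation of a $2\times2$ matrix. No series, combinatorics, freeness, or auxiliary unknowns are needed. The tools are standard \cite{kkp,ps,bs}, and the operator we insert is a block version of one familiar from the Hermitian theory \cite{sb}. Our contribution is to arrange them so that one identity suffices.

The whole proof consists of Sec.~\ref{main} and Appendix~\ref{appA}, and it quotes no result of random matrix theory. Section~\ref{example} extends it to integral operators. Appendices~\ref{appB} and \ref{appC} are supplements, not used in the proof, that justify the link with the eigenvalue density taken for granted in Ref.~\cite{gs}.

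\section{Basics of the generalized resolvent}

For a square matrix $Q$ of any size we put $\tr Q=\Tr Q/N$ and $Q^D=\diag(Q,Q^\dagger)$. We write $\|Q\|$ for the operator norm and $\|Q\|_2=(\tr QQ^\dagger)^{1/2}$. If $Q$ consists of $2\times2$ blocks, $\btr Q$ is the $2\times 2$ matrix with entries $\tr Q_{ab}$. The Cauchy-Schwarz inequality gives $\|\btr QQ'\|\le\|Q\|_2\|Q'\|_2$. In products with block matrices, a $2\times2$ matrix acts on the block indices and $H$ acts within each block.

Following Refs.~\cite{janik,fz}, we introduce for $0<\epsilon\le1$
\begin{equation}
R=(Z_\epsilon-A^D)^{-1},\qquad
Z_\epsilon=\begin{pmatrix}z&i\epsilon\\ i\epsilon&z^*\end{pmatrix}.
\end{equation}
Let $\sigma$ be the $2\times2$ matrix that exchanges the two blocks. Since $\sigma(Z_\epsilon-A^D)-i\epsilon$ is Hermitian, $\|R\|\le1/\epsilon$. With $X=z-A$, block inversion gives
\begin{align}
G_N&=\langle\btr R\rangle=\begin{pmatrix}g_N&c_N\\ c_N&g_N^*\end{pmatrix},
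\label{GN}\\
g_N&=\langle\tr X^\dagger(XX^\dagger+\epsilon^2)^{-1}\rangle,\\
c_N&=-i\epsilon\langle\tr(XX^\dagger+\epsilon^2)^{-1}\rangle.
\label{cN}
\end{align}
We call a matrix of the form (\ref{GN}), with imaginary $c$, a quaternion. It is a multiple of a unitary matrix, and its squared norm is $|g|^2-c^2$.

The resolvent $g(z)$ and the correlator $c(z)$ are the entries of
\begin{equation}
G(z)=\lim_{\epsilon\to0^+}\lim_{N\to\infty}G_N(z,\epsilon).
\label{limit}
\end{equation}
We suppose that these limits exist and are finite at the points under consideration. All proofs apply equally to limits along subsequences. The name of $c$ comes from its relation to eigenvector overlaps \cite{cm,gs}, which we neither use nor reprove.

\section{Self-consistent equations for the Gaussian model}
\label{main}

Let $A=HTH^\dagger$, where the $N\times M$ matrix $H$ has independent circular complex Gaussian entries with zero mean and variance $1/N$. The deterministic $M\times M$ matrix $T$ and its size may depend on $N$ in any way, as long as
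\begin{equation}
\tau=\tr T\quad\text{and}\quad t=\|T\|_2\quad\text{remain bounded.}
\label{hyp}
\end{equation}
To a quaternion $G$ we associate the deterministic matrices
\begin{equation}
Y(G)=T^D(1-GT^D)^{-1},\qquad \Sigma(G)=\btr Y(G).
\label{Y}
\end{equation}
We call $G$ regular if $Y(G)$ exists and $\|Y(G)\|$ is bounded for large $N$. Appendix~\ref{appA} establishes three facts. First, every $G$ with $c\ne0$ is regular. Second, at a regular $G$ the quantities $\|Y\|_2$ and $\|\Sigma\|$ are bounded, and
\begin{equation}
\|Y(G')-Y(G)\|_2+\|\Sigma(G')-\Sigma(G)\|\le C\|G'-G\|
\label{cont}
\end{equation}
for $G'$ near $G$, uniformly in $N$. Third,
\begin{equation}
\bigl\|[Z_\epsilon-\Sigma(G_N)]G_N-1\bigr\|\le\frac{C}{\epsilon^4\sqrt N},
\label{est}
\end{equation}
where $C$ depends only on upper bounds for $t$ and $|z-\tau|$.

Suppose that $G=G(z)$ is regular. By Eq.~(\ref{cont}), replacing $G_N$ by $G$ and $Z_\epsilon$ by $Z_0$ in Eq.~(\ref{est}) costs at most $C(\epsilon+\|G_N-G\|)$. Letting $N\to\infty$ and then $\epsilon\to0$, we find that $G$ is invertible and
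\begin{equation}
Z_0=G^{-1}+\lim_{N\to\infty}\Sigma(G).
\label{matrix}
\end{equation}

It remains to read off the entries. Put $B=1-gT$ and
\begin{equation}
D=(1-g^*T^\dagger)(1-gT)-c^2T^\dagger T.
\end{equation}
This matrix is positive definite if $c\neq0$ or $B$ is invertible. The first block row of $Y$ is
\begin{equation}
Y_{11}=TD^{-1}B^\dagger,\qquad Y_{12}=c\,TD^{-1}T^\dagger.
\label{row}
\end{equation}
Indeed, multiplying it by $1-GT^D$, whose block rows are $(B,-cT^\dagger)$ and $(-cT,B^\dagger)$, gives $(T,0)$. For $c\ne0$, the first row of Eq.~(\ref{matrix}) therefore reads
\begin{align}
\frac{g^*}{|g|^2-c^2}&=z-\lim_{N\to\infty}\tr TD^{-1}(1-g^*T^\dagger),
\label{sc1}\\
\frac1{|g|^2-c^2}&=\lim_{N\to\infty}\tr TD^{-1}T^\dagger.
\label{sc2}
\end{align}

For $c=0$ we have $Y=S^D$ with $S=T(1-gT)^{-1}$, so regularity means that $\|S\|$ is bounded. Equation~(\ref{matrix}) then gives
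\begin{equation}
z=\frac1g+\lim_{N\to\infty}\tr S.
\label{b1}
\end{equation}
The borderline is the place where $c$ goes to zero: there $c(z)=0$ and $G(z)$ is a limit of values $G(z_k)$ with $c(z_k)\ne0$. By Eq.~(\ref{row}),
\begin{equation}
\tr TD^{-1}T^\dagger=\|Y_{11}\|_2^2+\|Y_{12}\|_2^2,
\label{ward}
\end{equation}
and Eq.~(\ref{cont}) makes this continuous at $G(z)$, uniformly in $N$. We may thus let $k\to\infty$ in Eq.~(\ref{sc2}), which yields
\begin{equation}
\frac1{|g|^2}=\lim_{N\to\infty}\tr SS^\dagger.
\label{b2}
\end{equation}

This proves the main result of Ref.~\cite{gs}. \emph{For the Gaussian model with the bounds (\ref{hyp}) and the limit (\ref{limit}), Eqs.~(\ref{sc1}) and (\ref{sc2}) hold wherever $c\ne0$. If $c=0$ and $\|S\|$ is bounded, Eq.~(\ref{b1}) holds, and on the borderline so does Eq.~(\ref{b2}).}

Some condition on $S$ is unavoidable. Appending to $T$ one eigenvalue equal to $1/g$ changes $A$ by a matrix of rank one and leaves $G(z)$ unchanged, but it makes $S$ undefined. For Hermitian $T$ and nonreal $z$ the condition is automatic, because $c=0$ and $\|S\|\le1/|\mathrm{Im}\,g|$. Equation~(\ref{b1}) is then the Marchenko-Pastur equation \cite{sb}.

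Two supplements connect these equations with the eigenvalues. Both suppose that the limit (\ref{limit}) exists for almost every $z$. Appendix~\ref{appB} shows that the mean eigenvalue density $p_N$ of $A$ converges weakly to
\begin{equation}
p=\frac1\pi\frac{\partial g}{\partial z^*},
\label{density}
\end{equation}
with the derivative taken in the sense of distributions. Appendix~\ref{appC} shows that Eq.~(\ref{b2}) holds at every point of the support of $p$ where $c=0$ and $\|S\|$ is bounded, without any continuity assumption on $G$.

\section{Example: Gaussian model of the Green's matrix}
\label{example}

For an ERM with points of density $\rho$ in a volume $V$, $T$ is the integral operator on $L^2(V)$ with kernel $\rho f(\mathbf r,\mathbf r')$, so that $M=\infty$. Here $t^2$ is $N$ times the mean of $|f|^2$ over $V\times V$. For the Green's matrix,
\begin{equation}
f(\mathbf r,\mathbf r')=\frac{e^{ik_0|\mathbf r-\mathbf r'|}}{k_0|\mathbf r-\mathbf r'|},
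\end{equation}
and a ball of radius $R_0$ gives $t^2=9N/[4(k_0R_0)^2]=2\gamma$, where $\gamma$ is the parameter of Ref.~\cite{gs}. The kernel is singular on the diagonal, and that work sets $\Tr T=0$ to express $A_{ii}=0$.

Our proof covers this situation because its constants do not involve $M$. Let $T$ be any Hilbert-Schmidt operator, let $T_M$ be its truncation to $M$ basis vectors, and prescribe the number $\tau$. We define
\begin{align}
A&=\tau+\lim_{M\to\infty}(HT_MH^\dagger-\tr T_M),
\label{Ainf}\\
\Sigma(G)&=\tau^D+\btr(YGT^D).
\label{Sinf}
\end{align}
The limit exists in mean square by Eq.~(\ref{second}) below, and $YGT^D$ is of trace class. For finite matrices with $\tau=\tr T$, these are the previous definitions.

Now apply Eq.~(\ref{est}) to $T_M$ at the point $z-\tau+\tr T_M$, and let $M\to\infty$ at fixed $N$ and $\epsilon$. The matrix $G_N$ converges because $R$ is a Lipschitz function of $A$. The operator $1-G_NT^D$ is injective by Eq.~(\ref{inj}) and differs from the identity by a compact operator, so it is invertible. Hence $Y$ converges in the norm $\|\cdot\|_2$, and Eq.~(\ref{est}) survives the limit. The bounds (\ref{L32}) and (\ref{W}) of Appendix~\ref{appB} survive in the same way.

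All our conclusions therefore hold for $M=\infty$, with the traces in Eqs.~(\ref{sc1}) and (\ref{b1}) understood as in Eq.~(\ref{Sinf}). For the Green's matrix, condition (\ref{hyp}) requires only that $\gamma$ be bounded, whatever the density. The passage from random points to Gaussian $H$ remains a modeling assumption. It is known to miss some features, such as the spiral branches seen numerically in Ref.~\cite{gs}.

\section{Conclusion}

In the Gaussian model $A=HTH^\dagger$, the self-consistent equations are the first row of one $2\times2$ matrix equation. That equation follows from a single integration by parts, with an error of order $N^{-1/2}$ at fixed $\epsilon$. The error is controlled by $\Tr TT^\dagger/N$ and $|z-\Tr T/N|$ alone, which lets the same proof cover integral operators. The borderline equations follow by continuity wherever $S$ is bounded. When the limiting resolvent exists almost everywhere, it also gives the limit of the mean eigenvalue density.

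\appendix

\section{Derivation of the matrix equation}
\label{appA}

We prove here the three facts used in Sec.~\ref{main}.

\subsection{Bounds on $Y$}

The matrices $\sigma T^D$ and $G\sigma-c$ are Hermitian. For any vector $x$ and $\xi=\sigma T^Dx$, the number
\begin{equation*}
\xi^\dagger(1-GT^D)x=x^\dagger\sigma T^Dx-\xi^\dagger G\sigma\xi
\end{equation*}
thus has imaginary part $-|\xi|^2\,\mathrm{Im}\,c$. Consequently
\begin{equation}
|(1-GT^D)x|\ge|c|\,|T^Dx|.
\label{inj}
\end{equation}
If $c\ne0$, the matrix $1-GT^D$ is therefore injective and $\|Y\|\le1/|c|$. This is the first fact.

The identity $Y=(1+YG)T^D$ gives Eq.~(\ref{Sinf}) and
\begin{equation}
\|Y\|_2\le\sqrt2\,t\,(1+\|Y\|\|G\|).
\label{Y2}
\end{equation}
Hence $\|Y\|_2$ and $\|\Sigma\|$ are bounded at a regular $G$. If $\|G'-G\|\|Y\|\le1/2$, then $Y'=Y(G')$ exists and equals $Y[1-(G'-G)Y]^{-1}$, so each of its two norms is at most twice that of $Y$. Equation~(\ref{cont}) now follows from
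\begin{equation}
Y'-Y=Y'(G'-G)Y.
\label{diff}
\end{equation}

\subsection{Integration by parts}

A Gaussian entry obeys $\langle H_{k\beta}^*\Phi\rangle=\langle\partial\Phi/\partial H_{k\beta}\rangle/N$ for smooth $\Phi$ that grows, together with its derivatives, at most polynomially. Let $Y$ be any deterministic $2M\times2M$ matrix, and apply this rule to the factor $H^\dagger$ in $\langle HYH^\dagger R\rangle$. The derivative of the factor $H$ produces $(\btr Y)\langle R\rangle$. The derivative of $R$ follows from $A^D=HT^DH^\dagger$:
\begin{equation*}
\frac1N\sum_k\frac{\partial(R_{db})_{kj}}{\partial H_{k\beta}}
=\sum_e(\tr R_{de})\,(T_eH^\dagger R_{eb})_{\beta j},
\end{equation*}
where $b,d,e$ are block indices, $T_1=T$, and $T_2=T^\dagger$. We obtain
\begin{equation}
\bigl\langle HY[1-(\btr R)T^D]H^\dagger R\bigr\rangle=(\btr Y)\langle R\rangle.
\end{equation}
Choose $Y=Y(G_N)$ and put $\delta=\btr R-G_N$. The matrix between $H$ and $H^\dagger$ becomes $T^D-Y\delta T^D$. Since $A^DR=Z_\epsilon R-1$, the block trace gives the exact identity
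\begin{equation}
[Z_\epsilon-\Sigma(G_N)]G_N-1=\langle\btr(HY\delta T^DH^\dagger R)\rangle.
\label{exact}
\end{equation}

\subsection{The remainder}

Denote the right-hand side of Eq.~(\ref{exact}) by $E$. Changing one row of $H$ affects one row and one column of $A$. It thus changes $R$ by a matrix of rank at most 4 and norm at most $2/\epsilon$, and each entry of $\btr R$ by at most $8/(N\epsilon)$. Revealing the rows one at a time, as in Ref.~\cite{bs}, writes $\delta_{de}$ as a sum of $N$ orthogonal martingale increments of at most this size. Hence
\begin{equation}
\langle|\delta_{de}|^2\rangle\le64/(N\epsilon^2).
\label{var}
\end{equation}

For deterministic $Q$, the matrix $HQH^\dagger$ has mean $\tr Q$ times the identity, and each of its entries has variance $\|Q\|_2^2/N$. Therefore
\begin{equation}
\langle\|HQH^\dagger-w\|_2^2\rangle=|\tr Q-w|^2+\|Q\|_2^2
\label{second}
\end{equation}
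for any number $w$. We use this with $w=0$ and $Q=Y_{ad}T_e$, for which $|\tr Q|\le t\|Y\|_2$ and $\|Q\|_2\le t\|Y\|$. Together with Eq.~(\ref{var}) and $\|R_{eb}\|_2\le1/\epsilon$, the Cauchy-Schwarz inequality gives
\begin{align}
|E_{ab}|&=\Bigl|\sum_{d,e}\langle\delta_{de}\tr(HY_{ad}T_eH^\dagger R_{eb})\rangle\Bigr|
\nonumber\\
&\le\frac{32\,t\,(\|Y\|+\|Y\|_2)}{\epsilon^2\sqrt N}.
\end{align}
Finally, Jensen's inequality in Eq.~(\ref{cN}) and Eq.~(\ref{second}) yield
\begin{equation}
|c_N|\ge\frac{\epsilon}{\epsilon^2+|z-\tau|^2+t^2}.
\label{jensen}
\end{equation}
Thus $\|Y\|\le C/\epsilon$, and $\|Y\|_2\le C/\epsilon^2$ by Eq.~(\ref{Y2}) and $\|G_N\|\le1/\epsilon$. This proves Eq.~(\ref{est}).

\section{Convergence of the mean eigenvalue density}
\label{appB}

To prove Eq.~(\ref{density}) we must exchange the two limits in Eq.~(\ref{limit}). We follow the usual plan of treating moderately small and very small singular values separately \cite{bc}. Fix a disk $K$ and put
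\begin{equation}
W(\epsilon)=\int_K\epsilon|c_N(z,\epsilon)|\,d^2z,
\end{equation}
which is a nondecreasing function of $\epsilon$. Constants will depend only on upper bounds for $t$ and $\max_K|z-\tau|$.

\subsection{Moderately small singular values}

The second block row of $Y$ is obtained from the first by exchanging $T$ with $T^\dagger$ and $g$ with $g^*$. Equations~(\ref{row}) and (\ref{ward}) then give $\Sigma_{12}+\Sigma_{21}=c\|Y\|_2^2$. Put $u=\|G_N\|$. Adding the off-diagonal entries of $Z_\epsilon-\Sigma(G_N)=(1+E)G_N^{-1}$, we find
\begin{equation}
u^2\|Y(G_N)\|_2^2\le2+2\|E\|u/|c_N|.
\label{Yu}
\end{equation}
Let $N\ge\epsilon^{-12}$. Equations~(\ref{est}) and (\ref{jensen}) show that $\|E\|\le C$ and $\|Y(G_N)\|_2\le C/u$. Subtracting the matrix equations at two points $z,z'\in K$ and using Eq.~(\ref{diff}), we get
\begin{equation*}
|z-z'|\le\frac Cu+\frac C{u'}+\frac{C(u+u')}{uu'}.
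\end{equation*}
The part of $K$ where $u\ge s$ thus has diameter at most $C/s$ and area at most $C/s^2$. Hence
\begin{equation}
\int_K\|G_N\|^{3/2}\,d^2z\le C\qquad(N\ge\epsilon^{-12}),
\label{L32}
\end{equation}
and $W(\epsilon)\le C\epsilon$ in this range. By monotonicity, for all $N$ and $\epsilon$,
\begin{equation}
W(\epsilon)\le C\max(\epsilon,N^{-1/12}).
\label{W1}
\end{equation}

\subsection{Very small singular values}

We use the inequality of Carbery and Wright \cite{cw}: a nonzero real polynomial $P$ of degree at most 2 in any number of Gaussian variables obeys $\mathrm{Prob}(|P|\le s\langle P^2\rangle^{1/2})\le C\sqrt s$, with an absolute constant $C$. For complex $P$ we apply it to the real or the imaginary part and obtain
\begin{equation}
\langle|P|^{1/4}\rangle^{-1}\le\langle|P|^{-1/4}\rangle\le C\langle|P|^2\rangle^{-1/8}.
\label{cw}
\end{equation}

Let $h$ be the first row of $H$, let $H'$ consist of the other rows, and put $X'=z-H'TH'^\dagger$. For almost every $z$, both $X$ and $X'$ are almost surely invertible. The Schur complement formula gives $(X^{-1})_{11}=1/q$, where
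\begin{equation*}
q=z-h(T+L)h^\dagger,\qquad L=TH'^\dagger X'^{-1}H'T.
\end{equation*}
The matrix $L$ is independent of $h$ and has rank at most $N$. Averaging over $h$ alone, we have
\begin{equation*}
\langle|q|^2\rangle_h=|z-\tr(T+L)|^2+\|T+L\|_2^2/N.
\end{equation*}
Let $L_0$ minimize $\|T+L_0\|_2$ among matrices of rank at most $N$, and put $z_0=\tr(T+L_0)$. Since $L-L_0$ has rank at most $2N$,
\begin{equation*}
|\tr(L-L_0)|\le\sqrt2\,\|L-L_0\|_2\le2\sqrt2\,\|T+L\|_2.
\end{equation*}
It follows that $|z-z_0|^2\le9N\langle|q|^2\rangle_h$, and Eq.~(\ref{cw}) gives $\langle|q|^{-1/4}\rangle\le CN^{1/8}|z-z_0|^{-1/4}$.

Next take an independent standard complex Gaussian vector $x\in\mathbb C^N$. The law of $A$ is invariant under unitary conjugation, so $x^\dagger X^{-1}x$ is distributed as $|x|^2/q$. Its mean square over $x$ is at least $\|X^{-1}\|^2$. A second use of Eq.~(\ref{cw}) yields
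\begin{equation*}
\langle\|X^{-1}\|^{1/4}\rangle\le C\langle|x|^{1/2}\rangle\langle|q|^{-1/4}\rangle
\le\frac{CN^{3/8}}{|z-z_0|^{1/4}}.
\end{equation*}
Now $\epsilon|c_N|\le\langle\min(1,\epsilon^2\|X^{-1}\|^2)\rangle\le\langle(\epsilon\|X^{-1}\|)^{1/4}\rangle$. Integration over $K$ gives $W(\epsilon)\le CN^{3/8}\epsilon^{1/4}$, wherever $z_0$ lies. We use this for $N\le\epsilon^{-1/2}$, and Eq.~(\ref{W1}) otherwise. For all $N$,
\begin{equation}
W(\epsilon)\le C\epsilon^{1/24}.
\label{W}
\end{equation}

\subsection{Exchange of limits}

The function $F(z,\epsilon)=\langle\tr\ln(XX^\dagger+\epsilon^2)\rangle$ obeys $\partial_zF=g_N$, $\partial_\epsilon F=2|c_N|$, and $\partial_z\partial_{z^*}F(z,0)=\pi p_N$. By Eq.~(\ref{W}),
\begin{equation*}
\int_K|F(z,\epsilon)-F(z,0)|\,d^2z=2\int_0^\epsilon W(\eta)\frac{d\eta}\eta\le C\epsilon^{1/24}.
\end{equation*}
For a smooth $\phi$ supported in $K$ we therefore have, uniformly in $N$,
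\begin{equation}
\Bigl|\int\phi\,p_N\,d^2z+\frac1\pi\int g_N\,\partial_{z^*}\phi\,d^2z\Bigr|\le C_\phi\,\epsilon^{1/24}.
\end{equation}
We let $N\to\infty$ and then $\epsilon\to0$. Equation~(\ref{L32}) provides the uniform integrability needed to replace $g_N$ by $g$, and Eq.~(\ref{density}) follows in the sense of distributions. The convergence is weak because the second moment of $p_N$ is at most $\langle\|A\|_2^2\rangle=|\tau|^2+t^2$.

\section{Borderline equations on the support of the density}
\label{appC}

Let $c(z)=0$ and let $\|S\|$ be bounded. We show that if Eq.~(\ref{b2}) fails, then $p$ vanishes near $z$. The main step adapts the usual uniqueness argument for the Marchenko-Pastur equation \cite{sb}.

For regular $G$ put
\begin{equation}
\theta(G)=\|G\|\limsup_{N\to\infty}\|Y(G)\|_2/\sqrt2,
\end{equation}
which is continuous by Eq.~(\ref{cont}). The quaternion $G_\epsilon=\lim_NG_N$ is regular by Eq.~(\ref{jensen}). It solves Eq.~(\ref{matrix}) with $Z_\epsilon$ in place of $Z_0$, and Eq.~(\ref{Yu}) gives $\theta(G_\epsilon)\le1$. Hence $\theta(G(z))=|g|\limsup_N\|S\|_2\le1$. If Eq.~(\ref{b2}) fails, we can pass to a subsequence along which $\theta(G(z))<1$.

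Let $G$ and $G'$ be regular solutions of Eq.~(\ref{matrix}) with quaternions $Z$ and $Z'$ on the left-hand side. Then $\Delta=\lim_N[\Sigma(G')-\Sigma(G)]$ is a quaternion, so $\Delta=\|\Delta\|U$ with $U$ unitary. By Eq.~(\ref{diff}),
\begin{align*}
2\|\Delta\|&=\lim_{N\to\infty}\tr[U^\dagger Y'(G'-G)Y]\\
&\le2\theta(G)\theta(G')\|G^{-1}-G'^{-1}\|,
\end{align*}
where we used $\|G'-G\|=\|G\|\|G'\|\|G^{-1}-G'^{-1}\|$. Therefore
\begin{equation}
[1-\theta(G)\theta(G')]\,\|G^{-1}-G'^{-1}\|\le\|Z-Z'\|.
\label{stab}
\end{equation}

The functions $1/w+\tr T(1-wT)^{-1}$ are holomorphic and uniformly bounded for $w$ near $g$. Along a further subsequence they converge to a holomorphic function $\mathcal B$, with $\mathcal B(g)=z$ by Eq.~(\ref{b1}). Its derivative at $g$ is $-1/g^2+\lim_N\tr S^2$, which is nonzero because $|\tr S^2|\le\|S\|_2^2$ and $\theta(G(z))<1$. So $\mathcal B$ has a holomorphic inverse $w(z')$ near $z$. The quaternion $G'=\diag(w,w^*)$ solves Eq.~(\ref{matrix}) at the point $z'$, and $\theta(G')<1$ for $z'$ close to $z$. Equation~(\ref{stab}) gives
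\begin{equation*}
[1-\theta(G')]\,\|G_\epsilon(z')^{-1}-G'^{-1}\|\le\epsilon.
\end{equation*}
Thus $g$ coincides almost everywhere near $z$ with the holomorphic function $w$, and $p=0$ there by Eq.~(\ref{density}).

\begin{thebibliography}{99}

\bibitem{mpz} M. M\'ezard, G. Parisi, and A. Zee, Nucl. Phys. B \textbf{559}, 689 (1999).

\bibitem{review} A. Goetschy and S. E. Skipetrov, \emph{Euclidean random matrices and their applications in physics}, arXiv:1303.2880.

\bibitem{gs} A. Goetschy and S. E. Skipetrov, Phys. Rev. E \textbf{84}, 011150 (2011); arXiv:1102.1850.

\bibitem{nt} M. A. Nowak and W. Tarnowski, \emph{Spectra of large time-lagged correlation matrices from random matrix theory}, arXiv:1612.06552.

\bibitem{shrink} \emph{Optimal complex eigenvalue shrinkage for cleaning asymmetric covariance matrices and time-series data}, arXiv:2612.27209.

\bibitem{ns} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, Cambridge, 2006).

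\bibitem{sv} R. Speicher, C. Vargas, and T. Mai, \emph{Free deterministic equivalents, rectangular random matrix models, and operator-valued free probability theory}, arXiv:1110.1237.

\bibitem{kkp} A. M. Khorunzhy, B. A. Khoruzhenko, and L. A. Pastur, J. Math. Phys. \textbf{37}, 5033 (1996).

\bibitem{ps} L. Pastur and M. Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices} (American Mathematical Society, Providence, 2011).

\bibitem{bh} A. Bose and W. Hachem, \emph{Smallest singular value and limit eigenvalue distribution of a class of non-Hermitian random matrices with statistical application}, arXiv:1812.07237.

\bibitem{collins} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, and P. Zhong, \emph{Brown measures and spectral convergence for arbitrary GUE polynomials}, arXiv:2611.12785.

\bibitem{han} Y. Han, \emph{Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints}, arXiv:2611.20657.

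\bibitem{bs} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. (Springer, New York, 2010).

\bibitem{sb} J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. \textbf{54}, 175 (1995).

\bibitem{janik} R. A. Janik, M. A. Nowak, G. Papp, and I. Zahed, Nucl. Phys. B \textbf{501}, 603 (1997).

\bibitem{fz} J. Feinberg and A. Zee, Nucl. Phys. B \textbf{504}, 579 (1997).

\bibitem{cm} J. T. Chalker and B. Mehlig, Phys. Rev. Lett. \textbf{81}, 3367 (1998).

\bibitem{bc} C. Bordenave and D. Chafa\"{\i}, Probab. Surveys \textbf{9}, 1 (2012).

\bibitem{cw} A. Carbery and J. Wright, Math. Res. Lett. \textbf{8}, 233 (2001), Theorem 8.

\end{thebibliography}

\end{document}
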